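# Symmetric ADMM with a Negative Penalty: An Exact Condition for Global Minimization of Non-Separable Nonconvex Problems under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter assumption in a recent paper of Lu and Wang on the symmetric alternating direction method of multipliers makes the penalty negative. We ask what the method does with such a penalty, when the first block is minimized globally and the second is determined by its optimality condition. The objective is $f(x)+g(y)+H(x,y)$, with $f$ proper and lower semicontinuous and $g,H$ smooth. The constraint is $Ax+y=b$, and neither a rank condition nor a proximal term is used. We fix bounds on the curvature in $y$, on the coupling, and on the global quadratic growth of the objective. For every penalty below an explicit nonpositive bound, we give a necessary and sufficient condition for convergence to the global minimizer on all such problems and from all starting points. The convergence is then linear. For weakly coupled problems that are concave in $y$, there is a range of growth constants in which a negative penalty gives this guarantee and no nonnegative penalty does. Without the growth assumption, and with a positive coupling bound, we also determine exactly the parameters for which every bounded run has vanishing residuals.

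**Keywords**

Symmetric Alternating Direction Method of Multipliers, Negative Penalty, Non-Separable Structure, Global Optimization, Quadratic Growth

## 1. Introduction

Models with discrete, sparse or low-rank variables often lead to problems of the form

$$\min_{x,y}\ f(x)+g(y)+H(x,y),\quad \text{s.t. } Ax+y=b. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g$ and $H$ are continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. In this generality, stationarity can say very little. If $\operatorname{dom}f$ is finite, every feasible point with finite objective value is a local minimizer.

Most of the nonconvex theory of the alternating direction method of multipliers (ADMM) concerns stationary points and sufficiently large positive penalties. Guo *et al.* [2] and Wang *et al.* [3] obtained such results for coupled objectives. For $H=0$, Themelis and Patrinos [4] found penalty ranges that are tight for relaxation parameters in $(0,2]$. Lin *et al.* [5] recently treated two nonsmooth blocks under a subtransversality condition. Barber and Sidky [6] proved convergence of averaged iterates to a target point, up to a tolerance, for separable problems. Their restricted strong convexity assumption involves all subgradients at all points, and their terms are sums of convex and differentiable functions.

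Lu and Wang [1] studied a symmetric ADMM for (1) with two relaxation factors $\alpha,s$ and a parameter $\beta>0$. With

$$\mathcal L(x,y,\lambda)=f(x)+g(y)+H(x,y)-\langle\lambda,Ax+y-b\rangle+\frac{s\beta}{2}\|Ax+y-b\|^2, \tag{2}$$

we write their iteration as

$$\begin{cases}
x^{k+1}\in\arg\min_x\mathcal L(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+y^k-b),\\
\nabla_y\mathcal L(x^{k+1},y^{k+1},\lambda^{k+\frac12})=0,\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}+y^{k+1}-b).
\end{cases}\tag{3}$$

The iteration depends only on the penalty and the total multiplier step,

$$\rho=s\beta,\qquad \nu=(\alpha+s)\beta .$$

The assumption in [1] is $\alpha<s<0$ and $\rho<-(L_g+L_h)$, where $L_g$ and $L_h$ are the Lipschitz constants of $\nabla g$ and $\nabla H$. The third line of (3) is stated there as a minimization. Under that assumption, however, the subproblem is strongly concave and has no minimizer. Its optimality condition still has exactly one solution, so we use this condition as the definition. For a convex subproblem the two definitions agree.

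This leads to a question that does not seem to have been asked: *what does ADMM compute when its penalty is negative, and can this sign be an advantage?* Negative multiplier steps appear in the dual descent methods of Sun and Sun [7] and in a note of Gao [8], but those methods keep the penalty positive.

We show that, under enough growth, a negative penalty makes (3) a global optimization method. Scale $x$ so that $\|A\|\le1$. Suppose that the curvature of $g+H$ in $y$ lies in $[\sigma,L]$, and that $\nabla_yH$ is $\kappa$-Lipschitz in $x$. Suppose also that, on the feasible set, the objective exceeds its minimum by at least $\frac\mu2\|x-x^*\|^2$. Let $\rho<-L$ and $\rho\le(\sigma+L)/2$. For the problem class of [1], these are exactly the penalties allowed there. Theorem 9 states that (3) converges to the global minimizer of every such problem, from every starting point, if and only if

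$$0<-\nu<2|\rho+L|,\qquad
\mu>3\kappa+(L-\rho+\kappa)\,\frac{2|\rho+L|+|\nu|+4\kappa}{2|\rho+L|-|\nu|}. \tag{4}$$

Unlike the results of [1]–[5], this identifies the limit as the global minimizer. Unlike [6], it allows a coupling term and arbitrarily many other local minimizers, and it gives a linear rate for the iterates themselves. The price is a strong growth assumption, which the necessity of (4) shows cannot be reduced for these parameters.

The sign of the penalty can be decisive. For curvature in $[-M,0]$, a negative penalty succeeds when $\mu>M/2+6\kappa+4\kappa^2/M$. In contrast, every nonnegative penalty fails on some problem of the class when $\mu\le2M+2\kappa$ (Corollary 10). Finally, Theorem 11 explains the ordering $\alpha<s<0$ of [1]. If $\sigma\le0<\kappa$ and no growth is assumed, this ordering is necessary for all bounded runs to have vanishing residuals.

Several ideas in the proofs are known. Comparing an exact nonconvex step with a reference point is the basis of the analyses of projected gradient and thresholding methods by Beck and Teboulle [9] and by Liu and Barber [10]; the latter also obtain necessary and sufficient conditions. Our potential contains the Bregman distance of mirror descent [11]. Combining quadratic inequalities along the iteration is in the spirit of [12] [13]. Certifying global optimality by a quadratic minorant is classical; see, for example, [14].

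## 2. Preliminaries

This section collects the inequalities used below and rewrites (3).

**Notations:**

- $\|\cdot\|$ is the Euclidean or operator norm, $\delta_C$ is the indicator function of $C$, and $\omega^*$ is the convex conjugate of $\omega$.
- $F(x,y)=g(y)+H(x,y)$ and $\Phi(x)=f(x)+F(x,b-Ax)$. Thus (1) is the minimization of $\Phi$.
- $w^k=(x^k,y^k,\lambda^k)$, $u^k=b-Ax^k$ and $r^k=Ax^{k+1}+y^k-b=y^k-u^{k+1}$.

**Definition 1.** A differentiable function $\psi:\mathbb R^m\to\mathbb R$ has *curvature in* $[p,q]$ if $\psi-\frac p2\|\cdot\|^2$ and $\frac q2\|\cdot\|^2-\psi$ are convex.

**Lemma 1.** [12] If $\psi$ has curvature in $[-\ell,\ell]$ with $\ell>0$, then $\nabla\psi$ is $\ell$-Lipschitz, and for all $u,v$,

$$\psi(u)-\psi(v)\le\frac12\langle\nabla\psi(u)+\nabla\psi(v),u-v\rangle+\frac\ell4\|u-v\|^2-\frac1{4\ell}\|\nabla\psi(u)-\nabla\psi(v)\|^2 .$$

**Lemma 2.** ([15], Chapter 5) If $\omega$ has curvature in $[d,d']$ with $d>0$, then $\nabla\omega$ is a bijection of $\mathbb R^m$. Its inverse is $\nabla\omega^*$, which is $1/d$-Lipschitz, and

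$$\omega^*(z')\le\omega^*(z)+\langle\nabla\omega^*(z),z'-z\rangle+\frac1{2d}\|z'-z\|^2 .$$

The exact constant in (4) depends on the following three-point inequality.

**Lemma 3.** Let $\psi$ have curvature in $[-\ell,\ell]$ with $\ell>0$. For all $u,v,y$ and every $\theta\ge1$,

$$\psi(u)-\psi(v)-\langle\nabla\psi(y),u-v\rangle\le\frac\ell4\Big(\theta\|u-v\|^2+\frac1\theta\|2y-u-v\|^2\Big).$$

*Proof.* Subtracting a linear function, we may assume $\nabla\psi(y)=0$. Put

$$U=u-v,\quad P=2y-u-v,\quad S=\tfrac12(\nabla\psi(u)+\nabla\psi(v)),\quad D=\tfrac12(\nabla\psi(u)-\nabla\psi(v)).$$

Lemma 1 for the pair $(u,v)$ gives

$$\psi(u)-\psi(v)\le\langle S,U\rangle+\frac\ell4\|U\|^2-\frac1\ell\|D\|^2 .$$

Since $u-y=(U-P)/2$ and $y-v=(U+P)/2$, adding Lemma 1 for the pairs $(u,y)$ and $(y,v)$ gives

$$\psi(u)-\psi(v)\le\frac12\langle S,U\rangle-\frac12\langle D,P\rangle+\frac\ell8\big(\|U\|^2+\|P\|^2\big)-\frac1{2\ell}\big(\|S\|^2+\|D\|^2\big).$$

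Multiply the first inequality by $\theta-1$ and the second by $2$, and add:

$$(\theta+1)\big(\psi(u)-\psi(v)\big)\le\Big[\theta\langle S,U\rangle-\frac{\|S\|^2}\ell\Big]+\Big[-\langle D,P\rangle-\frac{\theta\|D\|^2}\ell\Big]+\frac\ell4\big(\theta\|U\|^2+\|P\|^2\big).$$

The two brackets are at most $\ell\theta^2\|U\|^2/4$ and $\ell\|P\|^2/(4\theta)$, respectively. Dividing by $\theta+1$ gives the claim. □

**Lemma 4.** After elimination of $\lambda^{k+\frac12}$, the last three lines of (3) are equivalent to

$$\lambda^{k+1}=\nabla_yF(x^{k+1},y^{k+1}),\qquad
\lambda^{k+1}+\rho y^{k+1}=\lambda^k+\rho y^k-\nu r^k . \tag{5}$$

If $F(x^{k+1},\cdot)$ has curvature in $[\sigma,L]$ and $-\rho\notin[\sigma,L]$, then (5) has exactly one solution $(y^{k+1},\lambda^{k+1})$.

*Proof.* By the fourth line of (3), the gradient in the third line equals $\nabla_yF(x^{k+1},y^{k+1})-\lambda^{k+1}$. The second and fourth lines give

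$$\lambda^{k+1}=\lambda^k-\alpha\beta r^k-\rho(r^k+y^{k+1}-y^k).$$

This proves the equivalence. If $-\rho\notin[\sigma,L]$, then $F(x^{k+1},\cdot)+\frac\rho2\|\cdot\|^2$ is strongly convex or strongly concave. Its gradient is therefore a bijection by Lemma 2. □

## 3. Convergence Analysis

Fix real numbers $\sigma<L$, $\kappa\ge0$ and $\mu>0$.

**Assumption A.** The function $f$ is proper and lower semicontinuous, $F$ is continuously differentiable, and

- $\|A\|\le1$;
- $F(x,\cdot)$ has curvature in $[\sigma,L]$ for every $x$;
- $\|\nabla_yF(x,y)-\nabla_yF(x',y)\|\le\kappa\|x-x'\|$ for all $x,x',y$.

The first item is a normalization, since rescaling $x$ does not change (3). The problems of [1] satisfy Assumption A with $L=-\sigma=L_g+L_h$ and $\kappa=L_h$.

**Assumption B.** There is $x^*\in\operatorname{dom}f$ such that $\Phi(x)\ge\Phi(x^*)+\frac\mu2\|x-x^*\|^2$ for all $x$.

We write $y^*=b-Ax^*$, $\lambda^*=\nabla_yF(x^*,y^*)$ and $w^*=(x^*,y^*,\lambda^*)$.

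**Definition 2.** Let $\mathcal P$ be the class of problems (1), in all dimensions, that satisfy Assumptions A and B. The parameters $(\alpha,s,\beta)$ *solve* $\mathcal P$ if, for every problem in $\mathcal P$ and every $(y^0,\lambda^0)$, all steps of (3) have solutions and every generated sequence converges to $w^*$.

When $-\rho\notin[\sigma,L]$, define

$$\chi=\operatorname{sign}(\rho+L),\qquad t=\chi\nu,\qquad d=\operatorname{dist}(-\rho,[\sigma,L]),\qquad \ell=\max\{L-\rho,\ \rho-\sigma\}.$$

If in addition $0<t<2d$, define

$$\gamma=\frac{2d+t+4\kappa}{2d-t}>1,\qquad \mu_c=3\kappa+(\ell+\kappa)\gamma . \tag{6}$$

In Lemmas 5–7 we suppose that Assumption A holds, that $-\rho\notin[\sigma,L]$ and that $0<t<2d$. We fix an arbitrary point $\bar x\in\operatorname{dom}f$ and put $\bar y=b-A\bar x$ and $G=F(\bar x,\cdot)$.

**Lemma 5.** Let $x\in\operatorname{dom}f$, $y,\lambda\in\mathbb R^m$ and $\theta\ge1$. Put $u=b-Ax$, $\xi=\|x-\bar x\|$ and $a=\|2y-u-\bar y\|$. Then

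$$\begin{aligned}\Phi(x)-\Phi(\bar x)\le{}&\mathcal L(x,y,\lambda)-\mathcal L(\bar x,y,\lambda)\\
&+\frac{\ell+\kappa}4\Big(\theta\xi^2+\frac{a^2}\theta\Big)+\frac\kappa2\xi^2+\xi\|\lambda-\nabla G(y)\| .\end{aligned}\tag{7}$$

*Proof.* Let $\psi=G-\frac\rho2\|\cdot-y\|^2$ and $C=F(x,\cdot)-G$. Then $\psi$ has curvature in $[-\ell,\ell]$, $\nabla\psi(y)=\nabla G(y)$, and $C$ is $\kappa\xi$-Lipschitz. Expanding (2) shows that

$$\begin{aligned}&\Phi(x)-\Phi(\bar x)-\mathcal L(x,y,\lambda)+\mathcal L(\bar x,y,\lambda)\\
&\quad=\big[\psi(u)-\psi(\bar y)-\langle\nabla\psi(y),u-\bar y\rangle\big]+\big[C(u)-C(y)\big]-\langle\lambda-\nabla G(y),u-\bar y\rangle .\end{aligned}$$

We have $\|u-\bar y\|\le\xi$, and hence $\|y-u\|\le(a+\xi)/2$. By Lemma 3, the first bracket is at most $\frac\ell4(\theta\xi^2+a^2/\theta)$. The second is at most

$$\frac\kappa2\xi(a+\xi)\le\frac\kappa4\Big(\theta\xi^2+\frac{a^2}\theta\Big)+\frac\kappa2\xi^2 .$$

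The Cauchy–Schwarz inequality bounds the last term. □

For a sequence generated by (3), set

$$\xi_k=\|x^k-\bar x\|,\qquad a_k=\|2y^k-u^{k+1}-\bar y\|,\qquad h=\frac t{2d},\qquad j=\frac\kappa d .$$

The function $\omega=\chi\,(G+\frac\rho2\|\cdot\|^2)$ has curvature in $[d,d']$, where $d'=d+L-\sigma$. Define

$$z^k=\chi(\lambda^k+\rho y^k),\qquad \hat y^k=\nabla\omega^*(z^k),\qquad W_k=\omega^*(z^k)+\omega(\bar y)-\langle z^k,\bar y\rangle .$$

Since $W_k=\omega(\bar y)-\omega(\hat y^k)-\langle\nabla\omega(\hat y^k),\bar y-\hat y^k\rangle$, we have

$$\frac d2\|\hat y^k-\bar y\|^2\le W_k\le\frac{d'}2\|\hat y^k-\bar y\|^2 . \tag{8}$$

Moreover, $z^k-\nabla\omega(y^k)=\chi(\lambda^k-\nabla G(y^k))$. Thus (5), Assumption A and Lemma 2 give, for $k\ge1$,

$$\|\lambda^k-\nabla G(y^k)\|\le\kappa\xi_k,\qquad\|\hat y^k-y^k\|\le j\xi_k . \tag{9}$$

**Lemma 6.** Let $\{w^k\}$ be generated by (3), and put

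$$V_k=\frac{4W_k/t+j(1+\gamma)\xi_k^2}{1+j}\ge0 .$$

Then, for $k\ge1$,

$$V_{k+1}-V_k\le\gamma\xi_{k+1}^2-\frac{a_k^2}\gamma . \tag{10}$$

*Proof.* By (5), $z^{k+1}=z^k-tr^k$. Lemma 2 yields

$$W_{k+1}-W_k\le-t\langle\hat y^k-\bar y,r^k\rangle+\frac{t^2}{2d}\|r^k\|^2 .$$

The sum of $y^k-\bar y$ and $r^k$ has norm $a_k$. Their difference is $u^{k+1}-\bar y$, whose norm is at most $\xi_{k+1}$. Therefore

$$4\langle y^k-\bar y,r^k\rangle\ge a_k^2-\xi_{k+1}^2,\qquad
\max\{\|r^k\|,\|y^k-\bar y\|\}\le\frac{a_k+\xi_{k+1}}2 . \tag{11}$$

Combining these estimates with (9), we obtain

$$\frac4t(W_{k+1}-W_k)\le\xi_{k+1}^2-a_k^2+2j\xi_k(a_k+\xi_{k+1})+h(a_k+\xi_{k+1})^2 .$$

Apply $2a_k\xi_i\le\gamma\xi_i^2+a_k^2/\gamma$ for $i=k,k+1$, and $2\xi_k\xi_{k+1}\le\xi_k^2+\xi_{k+1}^2$. The right side is then at most

$$\Big(h-1+\frac{h+j}\gamma\Big)a_k^2+(1+j+h+h\gamma)\xi_{k+1}^2+j(1+\gamma)\xi_k^2 .$$

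Definition (6) says that $\gamma(1-h)=1+h+2j$. Hence this expression equals

$$(1+j)\Big(\gamma\xi_{k+1}^2-\frac{a_k^2}\gamma\Big)+j(1+\gamma)(\xi_k^2-\xi_{k+1}^2),$$

and (10) follows. □

**Lemma 7.** Let $\{w^k\}$ be generated by (3), and put $E_k=\frac{\ell+\kappa}4V_k+\frac\kappa2\xi_k^2\ge0$. Then, for $k\ge1$,

$$\Phi(x^{k+1})-\Phi(\bar x)\le\frac{\mu_c}2\|x^{k+1}-\bar x\|^2+E_k-E_{k+1}. \tag{12}$$

*Proof.* Use (7) at $(x^{k+1},y^k,\lambda^k)$ with $\theta=\gamma$. The difference of the two values of $\mathcal L$ is nonpositive by the first line of (3). By (9), the last term of (7) is at most

$$\kappa\xi_k\xi_{k+1}\le\kappa\xi_{k+1}^2+\frac\kappa2(\xi_k^2-\xi_{k+1}^2).$$

Finally, (10) gives $a_k^2/\gamma\le\gamma\xi_{k+1}^2+V_k-V_{k+1}$. Substituting these bounds yields (12). □

**Remark 3.1.** Inequality (12) takes the place of the usual descent of the augmented Lagrangian. It holds for every $\bar x\in\operatorname{dom}f$ and does not use Assumption B. For instance, if $\operatorname{dom}f$ has finite diameter $D$, summation gives

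$$\min_{2\le k\le N+1}\Phi(x^k)\le\min\Phi+\frac{\mu_c}2D^2+O(1/N).$$

We next identify four obstructions to convergence.

**Lemma 8.** The parameters do not solve $\mathcal P$ in any of the following cases:

(i) $-\rho\in[\sigma,L]$;

(ii) $\rho\ge\mu+\sigma-2\kappa$;

(iii) $\rho<-|L|$ and $t\notin(0,2d)$;

(iv) $\rho<-|L|$, $0<t<2d$ and $\mu\le3\kappa+(L-\rho+\kappa)\gamma$.

*Proof.* All the examples have $A=-I$, $b=0$ and $x^*=0$. They are one-dimensional, except in (ii), where the dimension is arbitrary.

(i) Take $f=\delta_{\{0\}}$, $F=-\frac\rho2y^2$ and $(y^0,\lambda^0)=(0,1)$. The two equations in (5) require $\lambda^1+\rho y^1$ to equal both $0$ and $1$.

(ii) Take

$$F=\frac\sigma2\|y\|^2-\kappa\langle x,y\rangle,\qquad f=\frac{\mu-\sigma+2\kappa}2\|x\|^2+\delta_{\{0,1\}^n}.$$

Then $\Phi=\frac\mu2\|x\|^2$ on $\{0,1\}^n$. Put $c=\rho-\sigma+2\kappa\ge\mu$, and let $e\in\{0,1\}^n$. On $\operatorname{dom}f$, up to a constant,

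$$\mathcal L\big(x,e,(\sigma-\kappa)e\big)=\frac{\mu+c}2\|x\|^2-c\langle e,x\rangle .$$

Setting $x_i=1$ contributes $(\mu-c)/2\le0$ if $e_i=1$, and $(\mu+c)/2>0$ if $e_i=0$. So $x=e$ is a minimizer. By (5), each of the $2^n$ points $(e,e,(\sigma-\kappa)e)$ is a fixed point of (3), whatever the value of $\alpha$.

(iii) Here $\chi=-1$ and $d=-\rho-L$. Take $f=\delta_{\{0\}}$, $F=\frac L2y^2$ and $(y^0,\lambda^0)=(1,L)$. Then (5) gives $y^k=(1-t/d)^k$, which does not tend to $0$.

(iv) Take

$$F=\frac L2y^2+\kappa xy,\qquad f=\frac{\mu-L-2\kappa}2x^2+\delta_{\{-1,0,1\}},$$

so that $\Phi=\frac\mu2x^2$ on $\{-1,0,1\}$. We claim that (3) generates the sequence

$$w^k=(-1)^k(1,\ Y,\ LY+\kappa),\qquad Y=\frac{t+2\kappa}{2d-t}=\frac{\gamma-1}2 .$$

The first equation in (5) clearly holds. The second reduces to $2(dY-\kappa)=t(Y+1)$, which is the definition of $Y$. For even $k$, the $x$-subproblem minimizes

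$$\frac{\mu-L+\rho-2\kappa}2x^2+\big[(L-\rho+\kappa)Y+\kappa\big]x$$

over $\{-1,0,1\}$. The linear coefficient is positive, and the value at $-1$ is

$$\tfrac12\big[\mu-3\kappa-(L-\rho+\kappa)\gamma\big]\le0 .$$

Hence $-1$ is a minimizer. The case of odd $k$ is symmetric, so the sequence is a run of period two. □

**Theorem 9.** (Convergence to the global minimizer)

(i) Suppose that $-\rho\notin[\sigma,L]$, $0<t<2d$ and $\mu>\mu_c$. Then the parameters solve $\mathcal P$. There is $q\in(0,1)$, depending only on $\sigma,L,\kappa,\mu,\rho,\nu$, such that every run on a problem in $\mathcal P$ satisfies

$$\|w^k-w^*\|=O(q^k),\qquad\Phi(x^k)-\Phi(x^*)=O(q^{2k}).$$

In particular, if $x^*$ is isolated in $\operatorname{dom}f$, then $x^k=x^*$ for all large $k$.

(ii) Suppose that $\rho<-L$ and $\rho\le(\sigma+L)/2$. Then the parameters solve $\mathcal P$ if and only if (4) holds.

*Proof.* (i) Take $\bar x=x^*$. We first check that the steps have solutions. Fix $y$ and $\lambda$, and use (7) with $\theta=1$, Assumption B and $a\le\xi+2\|y-y^*\|$. This gives

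$$\mathcal L(x,y,\lambda)\ge\frac{\mu-\ell-2\kappa}2\xi^2-c(1+\xi),$$

where $c$ does not depend on $x$. Since $\mu>\mu_c>\ell+2\kappa$, the function $\mathcal L(\cdot,y,\lambda)$ is coercive. It is also proper and lower semicontinuous, so it has a minimizer. Lemma 4 covers the other steps.

Let $\varepsilon=(\mu-\mu_c)/6$. Assumption B and (12) give

$$E_{k+1}-E_k\le-3\varepsilon\xi_{k+1}^2 .$$

Put $T_k=E_k+\frac\varepsilon\gamma V_k+\varepsilon\xi_k^2$. Using (10), we obtain for $k\ge1$

$$T_{k+1}-T_k\le-\varepsilon Q_k,\qquad Q_k:=\xi_k^2+\xi_{k+1}^2+a_k^2/\gamma^2 . \tag{13}$$

The quantity $T_k$ is a combination of $W_k$ and $\xi_k^2$ with fixed positive coefficients. By (9) and (11),

$$\|\hat y^k-y^*\|\le j\xi_k+\frac{a_k+\xi_{k+1}}2 .$$

Hence (8) gives $T_k\le KQ_k$ for a constant $K>\varepsilon$ that depends only on the six listed numbers. With $q^2=1-\varepsilon/K$, inequality (13) yields $T_{k+1}\le q^2T_k$.

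By the lower bound in (8), both $\xi_k$ and $\|\hat y^k-y^*\|$ are $O(q^k)$. Then (9) and the Lipschitz continuity of $\nabla G$ give the same bound for $\|y^k-y^*\|$ and $\|\lambda^k-\lambda^*\|$. The bound on the objective follows from (12).

(ii) The hypotheses imply $\rho<-|L|$, $t=-\nu$, $d=|\rho+L|$ and $\ell=L-\rho$. So (4) says precisely that $0<t<2d$ and $\mu>\mu_c$. Sufficiency is part (i). Necessity follows from cases (iii) and (iv) of Lemma 8. □

**Corollary 10.**

(i) Let $\sigma=-L<0$, as in [1]. Some parameters with a negative penalty solve $\mathcal P$ if and only if

$$\mu>2L+6\kappa+2\sqrt{2\kappa(2L+\kappa)} .$$

(ii) Let $[\sigma,L]=[-M,0]$ with $M>0$. If $\mu>M/2+6\kappa+4\kappa^2/M$, then $\rho=-M/2$ together with any sufficiently small $-\nu>0$ solves $\mathcal P$. If $\mu\le2M+2\kappa$, no parameters with $\rho\ge0$ solve $\mathcal P$. These two ranges of $\mu$ overlap whenever $\kappa\le M/4$.

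(iii) In the setting of (ii), if $\mu\le3M/4$, no parameters with $\alpha=0$ solve $\mathcal P$.

*Proof.* Under the hypotheses of Theorem 9(ii), we have $\ell=d+2L$. The threshold $\mu_c$ is increasing in $t\in(0,2d)$, and its infimum is

$$d+2L+6\kappa+\frac{2\kappa(2L+\kappa)}d . \tag{14}$$

(i) Lemma 8(i) excludes $-L\le\rho<0$, and Theorem 9(ii) applies to every $\rho<-L$. It remains to take the infimum of (14) over $d>0$.

(ii) For the first claim, put $L=0$ and $d=M/2$ in (14). For the second, Lemma 8(i) excludes $0\le\rho\le M$, and Lemma 8(ii) excludes $\rho>M$. The ranges overlap when $4\kappa+4\kappa^2/M<3M/2$, which holds for $\kappa\le M/4$.

(iii) Lemma 8(ii) excludes $\rho\ge-M/4$. If $\rho<-M/4$ and $\alpha=0$, then $t=d=|\rho|$ and $\gamma\ge3$, so Lemma 8(iv) applies. □

Thus, for $\mu$ slightly above $M/2$ and sufficiently weak coupling, solving this class requires both a negative penalty and a nonzero first multiplier step.

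We now drop Assumption B and consider the type of statement made in [1], in which the iterates are assumed to be bounded.

**Theorem 11.** (Bounded runs) Let $\kappa>0$. The following statements are equivalent.

(a) For every problem satisfying Assumption A, every bounded sequence generated by (3) has vanishing residuals, that is,

$$y^{k+1}-y^k\to0,\qquad\lambda^{k+1}-\lambda^k\to0,\qquad Ax^k+y^k-b\to0 .$$

(b) $\nu<0$ and $\eta:=\sigma-\rho+2\rho^2/\nu>0$.

Under (b), every cluster point $\bar w=(\bar x,\bar y,\bar\lambda)$ of such a sequence is a stationary point of $\mathcal L$, and for all $x$,

$$\Phi(x)-\Phi(\bar x)\ge\frac{\sigma-\rho}2\|A(x-\bar x)\|^2-\kappa\|x-\bar x\|\,\|A(x-\bar x)\| . \tag{15}$$

If, in addition, $\|Av\|\ge c\|v\|$ for all $v$, with $c(\sigma-\rho)>2\kappa$, then every bounded run converges and its $x$-limit is the unique global minimizer of $\Phi$.

*Proof.* Assume (b). We follow the descent computation of [1, Lemma 5], but keep the multiplier increment. Its coefficient is negative, so it cannot be replaced by an upper bound as is done there.

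Write $\Delta y=y^{k+1}-y^k$ and $\Delta\lambda=\lambda^{k+1}-\lambda^k$. From (2),

$$\begin{aligned}\mathcal L(w^{k+1})-\mathcal L(x^{k+1},y^k,\lambda^k)={}&\big[F(x^{k+1},y^{k+1})-F(x^{k+1},y^k)-\langle\lambda^{k+1},\Delta y\rangle\big]\\
&-\langle\Delta\lambda-\rho\Delta y,r^k\rangle+\frac\rho2\|\Delta y\|^2 .\end{aligned}$$

By (5), the bracket is at most $-\frac\sigma2\|\Delta y\|^2$, and $r^k=-(\Delta\lambda+\rho\Delta y)/\nu$. Together with the $x$-step, this gives for $k\ge1$

$$\mathcal L(w^{k+1})-\mathcal L(w^k)\le-\frac1{|\nu|}\|\Delta\lambda\|^2-\frac\eta2\|\Delta y\|^2 .$$

Being proper and lower semicontinuous, $\mathcal L$ is bounded below on bounded sets. So $\Delta y$ and $\Delta\lambda$ tend to zero, and so does $Ax^{k+1}+y^{k+1}-b=r^k+\Delta y$. This proves (a).

Now let $w^{k_i}\to\bar w$. Then $\bar y=b-A\bar x$, $\bar\lambda=\nabla_yF(\bar x,\bar y)$ and $(y^{k_i-1},\lambda^{k_i-1})\to(\bar y,\bar\lambda)$. Taking the lower limit in the minimality property of $x^{k_i}$ gives

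$$\Phi(\bar x)=\mathcal L(\bar w)\le\mathcal L(x,\bar y,\bar\lambda)\quad\text{for all }x .$$

Hence $\bar w$ is stationary. With $u=b-Ax$, the lower curvature bound gives

$$\Phi(x)\ge\mathcal L(x,\bar y,\bar\lambda)+\langle\nabla_yF(x,\bar y)-\bar\lambda,u-\bar y\rangle+\frac{\sigma-\rho}2\|u-\bar y\|^2,$$

and (15) follows. Condition (b) implies $\sigma>\rho$. Under the additional hypothesis, the right side of (15) is therefore positive for $x\ne\bar x$. So $\bar x$ is the unique global minimizer. It determines $\bar w$, and a bounded sequence with only one cluster point converges.

Conversely, suppose that (b) fails. Take $n=2$, $m=1$, $A=(-1,0)$, $b=0$ and

$$F=\frac\sigma2y^2+\kappa x_2y .$$

If $\nu=0$, let $f=\delta_{\{0\}}$. Then $w^k\equiv(0,1,\sigma)$ is a constant infeasible run.

If $\nu\ne0$, choose $(Y,\Lambda)=(0,1)$ when $\nu>0$, and $(Y,\Lambda)=(1,0)$ when $\nu<0$ and $\eta\le0$. Put

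$$X_1=\frac{2(\Lambda+\rho Y)}\nu-Y,\qquad X_2=\frac{\Lambda-\sigma Y}\kappa,\qquad f=\delta_{\{X,-X\}} .$$

The sequence $w^k=(-1)^k(X,Y,\Lambda)$ satisfies (5). It also satisfies the $x$-step, by symmetry and because

$$\tfrac12\big[\mathcal L(X,Y,\Lambda)-\mathcal L(-X,Y,\Lambda)\big]=\kappa X_2Y+(\Lambda-\rho Y)X_1=\frac{2\Lambda^2}\nu-\eta Y^2\ge0 .$$

This bounded run violates (a). □

**Remark 3.2.** Let $\sigma\le0$. Then (b) forces $\rho<0$ and $\nu<2\rho$, and it is equivalent to

$$\alpha<s<0,\qquad\beta>\frac{\alpha+s}{\alpha-s}\cdot\frac{|\sigma|}{|s|} .$$

For $\sigma=-(L_g+L_h)$, this is the parameter assumption of [1], with the bound on $\beta$ multiplied by $(\alpha+s)/(\alpha-s)>1$.

Boundedness cannot be dropped in this region. Suppose that (b) holds and $\rho<-L$. Then

$$t>\frac{2\rho^2}{\sigma-\rho}\ge2(-\rho-\sigma)>2d,$$

so the example in Lemma 8(iii) diverges geometrically. In particular, this region is disjoint from (4).

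## 4. Conclusion

With a negative penalty, the symmetric ADMM can find global minimizers of non-separable nonconvex problems. Under global quadratic growth, and for $\rho<-L$ and $\rho\le(\sigma+L)/2$, condition (4) describes exactly when this is guaranteed. For weakly coupled problems that are concave in $y$, the guarantee holds at growth constants for which every nonnegative penalty fails on some problem. The ordering $\alpha<s<0$ of [1] belongs to a different exact region, where bounded runs have vanishing residuals but runs need not be bounded.

The results assume that the $x$-subproblem is solved globally. They compare parameters for a fixed splitting, since moving a quadratic between $f$ and $g$ changes $[\sigma,L]$. We claim no advantage over positive penalties when $\sigma=-L$. For penalties outside the range of Theorem 9(ii), we have the sufficient condition of Theorem 9(i) and the obstructions of Lemma 8, but we have not determined the exact region.
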